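\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Es}{\mathsf E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\xs}{x^\star}
\newcommand{\xo}{x^\circ}
\newcommand{\rs}{r_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\textbf{Randomly Initialized Model BPG on Nonsmooth Gaussian Single-Index Problems:\\ Saddle Escape with Nearly Linearly Many Samples}}
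\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Model BPG algorithm of Mukkamala, Fadili and Ochs solves one regularized model problem per iteration. Its theory, built on the model approximation property (MAP), gives convergence to a critical point but does not say which one. We show that, on a class of random problems, MAP also controls the quality of the result. We consider $M$ Gaussian measurement vectors in $\R^N$, labels that depend on one hidden direction, and an even nonsmooth loss whose population risk has a ring of strict saddles orthogonal to that direction. Take any convex, even, semialgebraic model of the loss that satisfies MAP, any smooth strongly convex radial kernel, and a sufficiently small constant step size. Start from a line search along a random direction. If $M\ge N\operatorname{polylog}N$, then with probability tending to one Model BPG descends below the ring in $O(\log N)$ iterations. Every iteration uses the same samples, and no noise is added. If the population risk is coercive and has no spurious critical point below the ring, the iterates approach its global minimum. In particular, with this initialization and step size, the prox-linear method solves real robust phase retrieval exactly, with a final quadratic rate, under any fixed fraction less than $1/2$ of independent outliers. The main tool is a Gaussian comparison theorem for whole trajectories of Model BPG, which needs no smoothness of the model.
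\end{abstract}

\section{Introduction}

We study the nonconvex nonsmooth problem
\[
(\mathcal P)\qquad \min_{x\in\R^N} f(x),\qquad f(x):=\frac1M\sum_{i=1}^M \ell(\ip{a_i}{x},b_i),
\]
in which each label $b_i$ carries information about $\ip{a_i}{\xs}$ for an unknown unit vector $\xs$. The guiding example is robust phase retrieval, where $\ell(z,b)=|z^2-b|$ and most labels equal $\ip{a_i}{\xs}^2$.

Mukkamala, Fadili and Ochs \cite{MFO} treat such problems by the iteration
\[
x_k\in\argmin_x\Big\{f(x;x_{k-1})+\tfrac1\tau D_h(x,x_{k-1})\Big\},
\]
which they call Model BPG. Here $D_h$ is a Bregman distance, and the model $f(\cdot\,;x')$ satisfies the model approximation property (MAP): its error is at most a multiple of $D_h(\cdot,x')$. Under regularity and definability assumptions, they prove that the iterates converge to a critical point. Robust phase retrieval is one of their applications. In that application, however, the aim is to find $\pm\xs$, and other critical points are of no use.

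The usual way to close this gap is to prove that the landscape of $f$ is benign. For robust phase retrieval the population risk is indeed benign. Apart from $\pm\xs$ and the origin, its critical points form a ring of strict saddles orthogonal to $\xs$ \cite{DDP,WDJ}. But Wang, D\'iaz and Jiang \cite{WDJ} show that the empirical risk does not inherit this geometry. One therefore has to follow the trajectory itself.

Uniform concentration is too coarse for that purpose. A random direction has correlation about $N^{-1/2}$ with $\xs$, whereas the empirical gradient deviates from its mean by about $\sqrt{N/M}$. The signal exceeds this error only when $M\gtrsim N^2$. Moreover, an iterate of Model BPG solves a nonsmooth convex program that involves all samples, and the same samples are reused at the next step.

We prove that $M\ge N\operatorname{polylog}N$ samples suffice, whichever model is chosen from a large MAP class. Nonsmoothness helps in the proof. The sampling noise pushes the iterates along the ring, so successive iterates meet the kinks of different samples. This makes the trajectory linearly independent in a quantitative sense, and that is what controls the effect of reusing the data.

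\subsection{Contributions}
\begin{itemize}
\item \emph{A comparison theorem for trajectories} (Theorem~\ref{thm:comparison}). Let $A$ be a Gaussian matrix, let the model be any finite convex function of $Ax$ that depends continuously on $Ax'$, and let the kernel be smooth, radial and strongly convex. After an explicit correction, the images under $A$ of the first $T$ directions explored by Model BPG behave like independent Gaussian vectors. An event of Gaussian probability $p$ has probability at most $N^{O(T^2)}\sqrt p$.

\item \emph{Saddle escape for a class of MAP models} (Theorem~\ref{thm:escape}). We assume Gaussian single-index data, an even nonsmooth loss, and a ring of strict saddles of the population risk. The model is applied sample by sample and is convex, even and semialgebraic. With a small constant step size and a line search along a random initial direction, Model BPG descends below the ring in $O(\log N)$ iterations when $M\ge N\log^\kappa N$. If the population risk is coercive and benign below the ring, the iterates approach its global minimum (Theorem~\ref{thm:global}).

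\item \emph{Exact robust phase retrieval} (Theorem~\ref{thm:rpr}). In the same regime, each of these models recovers $\pm\xs$ to accuracy $\varepsilon$ in $O(\log N+\log\log(1/\varepsilon))$ iterations. Any fixed fraction less than $1/2$ of the labels may be replaced by independent outliers. The prox-linear method is a special case.
\end{itemize}
The exponent $\kappa$ is large and we do not optimize it. Theorems~\ref{thm:escape}--\ref{thm:rpr} do not cover smooth losses, regularizers or adversarial outliers.

\subsection{Related work}

\paragraph{Model functions.} Taylor-like models were studied by Drusvyatskiy, Ioffe and Lewis \cite{DIL} and by Ochs, Fadili and Brox \cite{OFB}. MAP \cite{MFO} extends the Bregman descent lemmas of \cite{BBT,BSTV} to such models. Davis and Drusvyatskiy \cite{DD} prove that damped proximal methods avoid active strict saddles. Davis, D\'iaz and Drusvyatskiy \cite{DDD} escape saddles of the Moreau envelope by random perturbations. These results concern saddles of the function being minimized. Our geometric assumptions concern only its expectation.

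\paragraph{Phase retrieval.} Duchi and Ruan \cite{DR} prove quadratic convergence of the prox-linear method from a spectral initialization, with $M=O(N)$ and with outliers. The local argument in Section~\ref{sec:rpr} is theirs. For the smooth quartic loss, Chen, Chi, Fan and Ma \cite{CCFM} prove that randomly initialized gradient descent succeeds with $N\operatorname{polylog}N$ samples. Their proof uses leave-one-out and random-sign sequences, and we also exploit sign symmetry. Random initialization has further been analyzed for online stochastic gradient descent \cite{TV}, for updates with fresh samples at each step \cite{CPT}, and for approximate message passing \cite{CSX}. We know of no earlier guarantee at nearly linear sample size for the full-batch prox-linear method from an uninformed direction, or for a general class of models.

\paragraph{Gaussian comparison.} Gordon's inequality \cite{Gordon} and its convex form \cite{TOH} compare the optimal values of one random program and of a simpler auxiliary program. The work closest to Theorem~\ref{thm:comparison} is that of Celentano, Cheng, Pananjady and Verchand \cite{CCPV}. They combine Bolthausen's conditioning \cite{Bolthausen} with a sequential form of Gordon's inequality, and obtain a finite-sample state evolution for saddle point updates with smooth strongly convex data. Comparisons for training dynamics appear in \cite{Panahi,Frozen}. We also reveal the matrix step by step, and our correction is the Onsager term of Gordon's auxiliary program. The difference is that we bound the law of the solutions through the Kac--Rice formula \cite{AW}. This allows nonsmooth models and gives errors of order $M^{-1/2}$, up to logarithms, over $O(\log N)$ iterations.

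\subsection{Preliminaries and notations}
The Euclidean and operator norms are written $\|\cdot\|$. For $u\in\R^M$ we put $|u|_1=\frac1M\sum_i|u_i|$ and $|u|_2=\|u\|/\sqrt M$. The projection onto a subspace $V$ is $P_V$. The standard Gaussian measure and its density are both written $\gamma$. The Bregman distance is $D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. The symbol $\Es$ denotes expectation over one fresh sample, with all other quantities held fixed. Throughout,
\[
\delta:=\sqrt{N/M}.
\]

\section{Problem setting and Model BPG algorithm}

\begin{assumption}[Data]\label{a:data}
The pairs $(a_i,b_i)$ are independent copies of $(a,b)\in\R^N\times\R$, where $a$ is standard Gaussian. For a unit vector $\xs$ and $\xi:=\ip{a}{\xs}$, the pair $(\xi,b)$ is independent of $a-\xi\xs$. The law of $(\xi,b)$ does not depend on $N$ or $M$.
\end{assumption}

Let $A$ be the matrix with rows $a_i$. A scalar model $m$ of $\ell$ defines the model function
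\[
f(x;x'):=\frac1M\sum_{i=1}^M m(\ip{a_i}{x};\ip{a_i}{x'},b_i).
\]

\begin{assumption}[Loss, model and kernel]\label{a:model}\leavevmode
\begin{enumerate}
\item The function $m:\R^3\to\R$ is continuous, semialgebraic and convex in its first argument, and $m(-z;-z',b)=m(z;z',b)$.
\item There is $L>0$ such that, for all $z,z',b$,
\[
|m(z;z',b)-\ell(z,b)|\le\tfrac L2(z-z')^2,\qquad |\ell(z,b)-\ell(z',b)|\le L(1+|z|+|z'|)|z-z'|.
\]
\item With positive probability, $\ell(\cdot,b)$ has a point of nondifferentiability.
\item The kernel is $h(x)=H(\|x\|^2)$ for a fixed $H\in C^\infty[0,\infty)$, and $\nabla^2h\succeq I$.
\end{enumerate}
\end{assumption}

We write $x=\alpha\xs+w$ with $w\perp\xs$, and $r=\|w\|$. Primes and indices carry over to $\alpha,w,r$. With $z$ standard normal and independent of $(\xi,b)$, the population risk is
\[
\bar f(x)=\varphi(\alpha,r):=\Es\big[\ell(\alpha\xi+rz,b)-\ell(0,b)\big].
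\]
The function $\varphi$ is defined on $\R^2$, does not depend on $N$, and is even in each variable. It is $C^\infty$ for $r\ne0$, as one sees by differentiating the Gaussian density.

\begin{assumption}[Ring of strict saddles]\label{a:ring}
There is a compact interval $J\subset(0,\infty)$ on which $\varphi(0,\cdot)$ has a unique minimizer $\rs$. This point is interior to $J$, and
\[
\nu:=\partial_r^2\varphi(0,\rs)>0,\qquad \mu:=-\partial_\alpha^2\varphi(0,\rs)>0 .
\]
We put $\varphi_\star:=\varphi(0,\rs)$.
\end{assumption}

\noindent\fbox{\parbox{0.97\textwidth}{
\begin{algorithm}[Model BPG from a direction $v$]\label{alg}\leavevmode
\begin{itemize}
\item \emph{Initialization:} Take a unit vector $v$ and $\tau>0$. Set $x_0=t_0v$, where $t_0$ is the smallest minimizer of $t\mapsto f(tv)$ on $J$.
\item \emph{For $k\ge1$:} Set $x_k=\argmin_x\{f(x;x_{k-1})+\tau^{-1}D_h(x,x_{k-1})\}$.
\end{itemize}
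\end{algorithm}}}

\medskip
We treat $v$ as deterministic and require only
\begin{equation}\label{eq:v}
\frac1{\sqrt N\log N}\le|\ip v\xs|\le N^{-1/4}.
\end{equation}
A uniformly random unit vector violates \eqref{eq:v} with probability at most $1/\log N+N^{-1/2}$.

\paragraph{Discussion of the assumptions.} The first inequality in Assumption~\ref{a:model}(ii) is MAP for one sample. Assumption~\ref{a:model}(iv) includes $\frac12\|x\|^2$ and $\frac14\|x\|^4+\frac12\|x\|^2$, the two kernels used for phase retrieval in \cite{MFO}. Our running example is
\begin{equation}\label{eq:running}
\ell(z,b)=|z^2-b|,\qquad m(z;z',b)=|z'^2-b+2z'(z-z')|,\qquad L=2 .
\end{equation}
With the Euclidean kernel it gives the prox-linear method. Section~\ref{sec:examples} verifies the remaining assumptions for this example and shows that $J$ need not be known there.

\medskip
Let $\partial m$ be the subdifferential in the first argument. The function $\ell(z,b)+\frac L2z^2$ is the maximum over $z'$ of $m(z;z',b)+Lzz'-\frac L2z'^2$, so it is convex in $z$. We write $\ell'$ and $m'$ for the mean of the left and right derivatives in $z$. Both are odd under a joint change of sign of $z$ and $z'$. For $t>0$ put
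\[
\var_t(y,b):=\ell'(y+t,b)-\ell'(y-t,b)+4Lt .
\]
Since $\ell'(z,b)+Lz$ is nondecreasing in $z$, the number $\var_t(y,b)$ is at least $2Lt$ and bounds the oscillation of $\ell'(\cdot,b)$ on $[y-t,y+t]$.

\begin{lemma}[Subgradients of the model]\label{lem:sub}
Let $u\in\partial m(z;z',b)$. With $C$ depending only on $L$:
\begin{enumerate}
\item For every $\lambda>0$, the distance from $u$ to the convex hull of $\ell'([z-\lambda,z+\lambda],b)$ is at most $L\lambda+2L(z-z')^2/\lambda$.
\item $|u|\le C(1+|z|+|z'|)$.
\item If $z,z'\in[y-t,y+t]$, then $|u-\ell'(y,b)|\le2\var_{3t}(y,b)$.
\item $\int_{-R}^R\var_t(y,b)\,dy\le Ct(1+R+t)$ for all $R,t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By convexity, $u$ lies between the left and right difference quotients of $m(\cdot\,;z',b)$ at $z$ with increment $\lambda$. By MAP, these differ from the quotients of $\ell(\cdot,b)$ by at most $\frac L{2\lambda}((|z-z'|+\lambda)^2+(z-z')^2)$. This proves (i). Take $\lambda=1+|z-z'|$ for (ii) and $\lambda=2t$ for (iii). In (iv) the two integrals of $\ell'$ cancel except on two intervals of length $2t$, and $|\ell'(z,b)|\le L(1+2|z|)$.
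\end{proof}

\begin{proposition}[Descent property]\label{prop:descent}
Suppose that $\|A\|^2\le2M$ and $\tau<1/(2L)$. Then for all $x,x',y$,
\begin{gather}
|f(x)-f(x;x')|\le L\|x-x'\|^2\le2LD_h(x,x'),\label{eq:map}\\
f(x_k)\le f(y)+L\|y-x_{k-1}\|^2+\tau^{-1}D_h(y,x_{k-1}),\label{eq:descent}\\
\|x_k-x_{k-1}\|\le C\tau(1+\|x_{k-1}\|).\label{eq:step}
\end{gather}
In particular, $f(x_k)$ is nonincreasing.
\end{proposition}
\begin{proof}
Averaging the scalar inequality gives \eqref{eq:map}. As in \cite{MFO}, we obtain \eqref{eq:descent} by comparing the values of the subproblem at $x_k$ and $y$ and applying \eqref{eq:map} at both points. Monotonicity of the subdifferential and $\nabla^2h\succeq I$ give $\|x_k-x_{k-1}\|\le\tau\|\pi\|$ for every subgradient $\pi$ of $f(\cdot\,;x_{k-1})$ at $x_{k-1}$. Lemma~\ref{lem:sub}(ii) bounds $\|\pi\|$.
\end{proof}

\section{A Gaussian comparison theorem for Model BPG}\label{sec:comparison}

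This section uses only Assumption~\ref{a:model}(iv). Each iteration adds one direction $q_k$ to the span of the iterates and one direction $p_k$ to the span of the multipliers. The vector $Aq_k$ is not Gaussian, because $q_k$ was chosen by optimization. We show that adding $\sqrt Np_k$ removes this bias.

\subsection{One step}

Let $2\le n\le N$ and $M'\ge2$. Let $\phi$ be a smooth function on an open set $\Omega\subset\R^{M'}$. Suppose that for every $y\in\Omega$ we have $\ip{\nabla\phi(y)}y<0$ and the set $\{y'\in\Omega:\phi(y')\le\phi(y)\}$ is convex. Put
\[
p(y):=\frac{\nabla\phi(y)}{\|\nabla\phi(y)\|},\qquad G(y):=y+\sqrt N\,p(y).
\]
Let $\mathcal M$ be the set of triples $(q,y,E)\in S^{n-1}\times\Omega\times\R^{M'\times n}$ with $Eq=0$ and $E^Tp(y)=0$. Call such a triple a \emph{contact} of a matrix $B$ if $B=yq^T+E$. Thus contacts correspond to unit vectors $q$ with $Bq\in\Omega$ and $B^Tp(Bq)\in\R q$.

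\begin{lemma}\label{lem:onestep}
Let $\Theta:\mathcal M\to[0,1]$ and $\Xi:\R^{M'}\to[0,\infty)$ be Borel. Suppose that $\E_E\,\Theta(q,y,E)\le\Xi(G(y))$ for all $q,y$, where $E$ is standard Gaussian subject to its two linear constraints. If $B$ is a standard Gaussian $M'\times n$ matrix and $\rho\ge2$ is an integer, then
\[
\E\sum_{\text{contacts of }B}\Theta(q,y,E)\le5N^\rho e^{(N-n+1)/2}\Big(\int\Xi\,d\gamma\Big)^{1-1/\rho}.
\]
\end{lemma}
\begin{proof}
Put $d=n-1$, $\chi=\sqrt N$ and $\varsigma=-\ip{p(y)}y>0$. The derivative $Dp$ takes values in $p^\perp$. Its restriction $W$ to $p^\perp$ is the compression of $\nabla^2\phi/\|\nabla\phi\|$ to $p^\perp$. It is symmetric, and it is positive semidefinite because the sublevel sets are convex.

We compute the Jacobian of $(q,y,E)\mapsto B=yq^T+E$, using local orthonormal frames for the space of admissible $E$. Differentiating the two constraints gives
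\[
\dot Bq=\dot y-E\dot q,\qquad P_{q^\perp}\dot B^Tp=-\varsigma\dot q-E^TDp\,\dot y .
\]
The remaining block $P_{p^\perp}\dot BP_{q^\perp}$ equals the variation of the coordinates of $E$ plus terms in $(\dot q,\dot y)$. A Schur complement shows that the Jacobian is $\det(\varsigma I+E^TWE)$, computed on $q^\perp$. Since $\|B\|_F^2=\|y\|^2+\|E\|_F^2$, the area formula gives
\begin{equation}\label{eq:kacrice}
\E\sum\Theta=(2\pi)^{-d/2}\int_{S^{d}}\int_\Omega\gamma(y)\,\E_E\big[\Theta\,\det(\varsigma I+E^TWE)\big]\,dy\,dq .
\end{equation}

Write $E$ as an $(M'-1)\times d$ matrix in an eigenbasis of $W$, with eigenvalues $\lambda_i\ge0$. Let $E_S$ consist of the rows indexed by $S$. By the Cauchy--Binet formula,
\[
\det(\varsigma I+E^TWE)=\sum_{|S|\le d}\varsigma^{d-|S|}\det(E_SE_S^T)\prod_{i\in S}\lambda_i .
\]
The variable $\det(E_SE_S^T)$ is a product of independent chi-square variables with $d,d-1,\dots,d-|S|+1$ degrees of freedom. With $j$ degrees of freedom, the $L^\rho$ norm is
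\[
\prod_{i=0}^{\rho-1}(j+2i)^{1/\rho}\le j+\rho-1\le j(1+1/j)^{\rho-1}.
\]
Hence $\|\det(E_SE_S^T)\|_{L^\rho}\le n^{\rho-1}d!/(d-|S|)!$. We use Minkowski's inequality and the bound $\varsigma^l/l!\le\chi^{-l}e^{\varsigma\chi}$ with $l=d-|S|$. This gives
\[
\|\det(\varsigma I+E^TWE)\|_{L^\rho}\le n^{\rho-1}d!\,\chi^{-d}e^{\varsigma\chi}\det(I+\chi W).
\]
Now $\det(I+\chi W)=\det DG(y)$ and $\gamma(y)e^{\varsigma\chi}=e^{N/2}\gamma(G(y))$.

The map $G$ is injective. Indeed, let $G(y)=G(y')$ with $\phi(y')\le\phi(y)$. Convexity of the sublevel set gives $0\ge\ip{p(y)}{y'-y}=\chi(1-\ip{p(y)}{p(y')})$. So $p(y)=p(y')$ and $y=y'$.

Apply H\"older's inequality in \eqref{eq:kacrice}, using $0\le\Theta\le1$, and change variables to $G(y)$. We obtain
\[
\E\sum\Theta\le n^{\rho-1}\frac{|S^d|\,d!}{(2\pi)^{d/2}}N^{-d/2}e^{N/2}\int\Xi^{1-1/\rho}\,d\gamma .
\]
By the duplication formula and Stirling's bound, $|S^d|\,d!\,(2\pi)^{-d/2}=2^{1+d/2}\Gamma(1+d/2)\le5\sqrt d\,(d/e)^{d/2}$. Jensen's inequality completes the proof.
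\end{proof}

\subsection{The whole trajectory}

\begin{theorem}[Gaussian comparison]\label{thm:comparison}
Let $h$ satisfy Assumption~\ref{a:model}(iv). Let $F:\R^M\times\R^M\to\R$ be continuous and convex in its first argument, and let $\tau>0$. Fix a subspace $V_0\subset\R^N$ of dimension $n_0$ and a point $x_0\in V_0$. Let the $M\times N$ matrix $A$ be deterministic on $V_0$ and standard Gaussian on $V_0^\perp$, and let
\[
x_k=\argmin_x\{F(Ax;Ax_{k-1})+\tau^{-1}D_h(x,x_{k-1})\}.
\]
Suppose that $N\ge5$ and $1\le T<\min\{M,N-n_0\}$. Then $A$ can be coupled with vectors $u_1,\dots,u_T\in\R^M$, orthonormal vectors $q_1,\dots,q_T\in V_0^\perp$, orthonormal vectors $p_1,\dots,p_T\in\R^M$ and standard normal variables $n_{jk}$, $j<k\le T$, such that:
\begin{enumerate}
\item $u_k\in\partial F(Ax_k;Ax_{k-1})$ and $\nabla h(x_k)-\nabla h(x_{k-1})=-\tau A^Tu_k$.
\item $x_k\in V_k:=V_0+\spn(q_1,\dots,q_k)$ and $u_k\in U_k:=\spn(p_1,\dots,p_k)$. Moreover, $\ip{x_k}{q_k}\ge0$ and $\ip{u_k}{p_k}\ge0$.
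\item The vectors $g_k:=Aq_k+\sqrt N\,p_k+\sum_{j<k}n_{jk}p_j$ satisfy, for every Borel set $\mathcal E\subset(\R^M)^T$,
\[
\Prob\big((g_1,\dots,g_T)\in\mathcal E\big)\le N^{4T^2}e^{n_0T/2}\,\gamma(\mathcal E)^{1/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume first that $F$ is smooth in its first argument. We take $u_k$ to be its gradient, and we take the $n_{jk}$ independent of each other and of $A$.

\emph{Step 1: each iteration produces a contact.} We construct $p_k,q_k$ inductively, with $U_0=\{0\}$, and maintain the inclusion $A^TU_k\subset V_k$. Write $V=V_{k-1}$, $U=U_{k-1}$ and $F=F(\cdot\,;Ax_{k-1})$. The restriction $B$ of $A$ to $V^\perp$ takes values in $U^\perp$. For $y\in U^\perp$ define
\[
\phi(y):=\min_{s\in V,\ t\in\R}\Big\{F(As+ty)+\tau^{-1}\big(H(\|s\|^2+t^2)-\ip{\nabla h(x_{k-1})}s\big)\Big\}.
\]
This function does not involve $B$. The problem is smooth and strongly convex, so its minimizer $(s(y),t(y))$ is smooth in $y$. Also $t(0)=0$.

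Let $\Omega=\{y:t(y)>0\}$. On $\Omega$ we have $\nabla\phi(y)=tP_{U^\perp}\nabla F(As+ty)$. Optimality in $t$ gives $\ip{\nabla\phi(y)}y=-2t^2H'/\tau<0$. Furthermore, $\phi<\phi(0)$ on $\Omega$.

Fix a level $\lambda<\phi(0)$. If some $(s,t)$ with $t>0$ has objective value at most $\lambda$, then $t(y)>0$. Otherwise the segment to the minimizer would contain a point with $t=0$ and value at most $\lambda$. Therefore $\{y\in\Omega:\phi(y)\le\lambda\}$ is the image of a convex set of triples $(s,ty,t)$ under the perspective map $(s,z,t)\mapsto z/t$. It is convex, so Lemma~\ref{lem:onestep} applies to $\phi$.

Let $u^\circ=\nabla F(As(0))$ and suppose first that $u^\circ\notin U$. Almost surely $B^Tu^\circ\ne0$, so $x_k\notin V$. Write $x_k=s+tq_k$ with $s\in V$, $t>0$ and $q_k$ a unit vector in $V^\perp$. Since $\nabla h(x_{k-1})\in V$, the pair $(s,t)$ is the minimizer for $y=Bq_k$. Hence $y\in\Omega$, and $p_k:=p(y)$ is the normalization of $P_{U^\perp}u_k$. The component of the optimality condition in $V^\perp$ says that $B^Tp_k\in\R q_k$. So $q_k$ defines a contact.

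If $u^\circ\in U$, then $A^Tu^\circ\in V$, so $x_k=s(0)$ and $u_k=u^\circ$. In this case choose a unit vector $p_k\perp U$ as a measurable function of the past, and put $q_k=-B^Tp_k/\|B^Tp_k\|$. This is a contact for the function $\phi(y)=\ip{p_k}y$ on $\Omega=\{\phi<0\}$.

In both cases (ii) holds and $A^TU_k\subset V_k$. The matrix $E$ of the contact is the restriction of $A$ to $V_k^\perp$. The vectors $x_k,u_k,p_k,Aq_k$ are functions of the past and of $(q_k,y)$. Finally, $g_k=G(y)+\sum_{j<k}n_{jk}p_j$.

\emph{Step 2: backward induction.} Put $\rho=2T$, $\beta=1-1/\rho$ and $K=N^{4T}e^{n_0/2}$. Then $K$ bounds the constant of Lemma~\ref{lem:onestep} at every step. Fix any $V_k$, $U_k$, $x_k\in V_k$ and $A|_{V_k}$, and continue the construction with a standard Gaussian map $V_k^\perp\to U_k^\perp$ as the rest of $A$. We claim that, for every Borel set $\mathcal E$,
\[
\Prob\big((g_{k+1},\dots,g_T)\in\mathcal E\big)\le K^{T-k}\gamma(\mathcal E)^{\beta^{T-k}} .
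\]
This is trivial for $k=T$. Assume it for $k$, and start from time $k-1$. Let $\Theta(q,y,E)$ be the probability, over the remaining variables $n_{jl}$, that $(g_k,\dots,g_T)\in\mathcal E$ when the construction continues from the triple $(q,y,E)$. Let $\mathcal E_g$ be the section of $\mathcal E$ at $g_k=g$. The induction hypothesis gives $\E_E\Theta\le\Xi(G(y))$, where
\[
\Xi(g):=K^{T-k}\,\E_n\,\gamma\big(\mathcal E_{g+\sum_{j<k}n_{jk}p_j}\big)^{\beta^{T-k}},\qquad g\in U_{k-1}^\perp .
\]
If $g$ is standard Gaussian in $U_{k-1}^\perp$, then $g+\sum_{j<k}n_{jk}p_j$ is standard Gaussian in $\R^M$. By Jensen's inequality, $\int\Xi\,d\gamma\le K^{T-k}\gamma(\mathcal E)^{\beta^{T-k}}$. Lemma~\ref{lem:onestep} now proves the claim for $k-1$. The case $k=0$ gives (iii), because $\beta^T\ge1/2$.

\emph{Step 3: nonsmooth models.} Mollify $F$ in its first argument at scale $\varepsilon\le1$. The mollified functions are convex in that argument and converge to $F$ locally uniformly. For $A$ in a bounded set, the first $T$ iterates and gradients are bounded uniformly in $\varepsilon$. Hence the joint laws of $(A,x_k,u_k,p_k,q_k,n_{jk})$ are tight. Take a weak limit as $\varepsilon\to0$ and realize it as an almost sure limit. Properties (i) and (ii) pass to the limit, and (i) identifies the $x_k$ as the iterates for $F$. The bound (iii) passes to the limit for open sets. It then holds for Borel sets by outer regularity of $\gamma$.
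\end{proof}

\section{Global analysis of Model BPG algorithm}\label{sec:analysis}

Assumptions~\ref{a:data}--\ref{a:ring} and \eqref{eq:v} are in force, and $M\ge N\log^\kappa N$. The analysis has four parts.
\begin{itemize}
\item \textbf{Population model.} Section~\ref{sec:pop} shows that, in the direction $\xs$, the model error is small relative to the signal.
\item \textbf{Coarse dynamics.} Section~\ref{sec:coarse} shows that $|\alpha_k|$ grows once it exceeds $\delta$. Until then, the iterates drift along the ring.
\item \textbf{Growth below the noise level.} Section~\ref{sec:fine} combines this drift with Theorem~\ref{thm:comparison} to show that $|\alpha_k|$ reaches $\delta$.
\item \textbf{Escape and global minimization.} Section~\ref{sec:main} deduces the main results.
\end{itemize}

\paragraph{Conventions.} The constants $c,C$ and those in $O(\cdot)$ depend on the objects in the assumptions, but not on $N$, $M$ or $\tau$. We fix $\tau\le\tau_0$, where $\tau_0$ is small in terms of these constants, and then let $N$ be large. The notation $\tO(\cdot)$ hides a fixed power of $\log M$ and a constant that may depend on $\tau$. Finitely many terms $\tO(\delta^s)$ with $s>0$ occur below. We choose $\kappa$ so large that all of them are $o(1)$ as $N\to\infty$, uniformly in $M\ge N\log^\kappa N$.

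Replacing $v$ by $-v$ changes the sign of every iterate, so we assume $\alpha_0>0$. Let $q_0$ be the unit vector in the direction of $w_0$, which is determined by $v$. Put
\[
V_0:=\spn(\xs,q_0),\qquad \xo:=\rs q_0,\qquad \psi:=2H'(\rs^2)\ge1,\qquad \mu':=\mu/\psi .
\]
Thus $\xo$ is a saddle of $\bar f$. Let $T$ be the least integer with $(1+\tau\mu'/3)^T\ge N$, so that $T=O(\tau^{-1}\log N)$.

\subsection{The population model}\label{sec:pop}

\begin{lemma}[Odd functions]\label{lem:odd}
Let $g$ be a standard Gaussian vector independent of $(\xi,b)$, and let $\vartheta$ be a fixed vector. Let $\Theta=\Theta(g+\xi\vartheta,b)$, where the function $\Theta$ is odd in its first argument and grows at most polynomially, uniformly in $b$. Then
\[
|\Es[\xi\Theta]|\le\|\vartheta\|\;\Es\big[|\Theta|\,(1+|\xi|+\|g\|)^3\big].
\]
\end{lemma}
\begin{proof}
Given $(\xi,b)$, the density of $\tilde g=g+\xi\vartheta$ at $-y$ is $e^{-2\xi\ip\vartheta y}$ times its density at $y$. Pairing $y$ with $-y$ gives $\Es[\xi\Theta]=\Es[\xi\Theta\tanh(\xi\ip\vartheta{\tilde g})]$. Use $|\tanh t|\le|t|$ if $\|\vartheta\|\le1$, and $|\tanh t|\le1$ otherwise.
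\end{proof}

\begin{lemma}[Relative error]\label{lem:pop}
Let $|\alpha'|\le1$ and $r'\in[\rs/2,2\rs]$. Suppose that $s:=\|x-x'\|\le1$ and $\eta:=\dist(w,\R w')>0$. Then the vector
\[
\mathcal G(x,x'):=\Es\big[a\,m'(\ip ax;\ip a{x'},b)\big]
\]
lies in $\spn(\xs,w,w')$ and satisfies
\[
\|\mathcal G(x,x')-\nabla\bar f(x')\|\le Cs,\qquad
|\ip{\mathcal G(x,x')-\nabla\bar f(x')}\xs|\le C\,\frac s\eta\,\big(|\alpha-\alpha'|+s|\alpha'|\big).
\]
\end{lemma}
\begin{proof}
The component of $a$ orthogonal to $\spn(\xs,w,w')$ is centered and independent of the arguments of $m'$. This gives the first assertion. Write
\[
Y'=\ip a{x'}=\alpha'\xi+r'z_1,\qquad Y=\ip ax=\alpha\xi+\lambda r'z_1+\eta z_2,
\]
where $z_1,z_2$ are independent standard normal variables, independent of $(\xi,b)$, and $|\lambda-1|\le s/r'$. Put $\omega=(\xi,z_1,z_2)$ and $\Theta=m'(Y;Y',b)-\ell'(Y',b)$. Then $\mathcal G(x,x')-\nabla\bar f(x')=\Es[a\Theta]$.

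On the shell $j-1\le\|\omega\|<j$ we have $|Y-Y'|\le sj$. So $|\Theta|\le2\var_{3sj}(Y',b)$ by Lemma~\ref{lem:sub}(iii). The Gaussian density on this shell is at most $e^{-(j-1)^2/2}$. Integrate in $z_1$ by Lemma~\ref{lem:sub}(iv), which is uniform in $b$, and sum over $j$. We get
\[
\Es[|\Theta|(1+\|\omega\|)^3]\le Cs\sum_{j\ge1}j^Ce^{-(j-1)^2/2}\le Cs .
\]
This proves the first inequality. The second follows from Lemma~\ref{lem:odd} with $g=(z_1,z_2)$ and $\vartheta=(\alpha'/r',(\alpha-\lambda\alpha')/\eta)$.
\end{proof}

\subsection{Coarse dynamics}\label{sec:coarse}

Near $\xo$ the sampling error is almost linear. Its slope is
\[
\zeta:=\frac1M\sum_{i=1}^Ma_i\,\ell'(\ip{a_i}\xo,b_i).
\]

\begin{lemma}[Uniform increments]\label{lem:conc}
Fix a constant $R$. With probability at least $1-N^{-2}$, we have
\[
\|A\|^2\le2M,\qquad \|P_{V_0}\zeta\|=o(\delta),\qquad c\delta\le\|P_{V_0^\perp}\zeta\|\le C\delta,
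\]
and, for all $\varrho\ge\delta$ and all $x,y$ of norm at most $R$ within distance $\varrho$ of $\xo$,
\begin{equation}\label{eq:incr}
|(f-\bar f)(x)-(f-\bar f)(y)-\ip\zeta{x-y}|\le\tO(\delta^{1/16})\,\varrho\,(\|x-y\|+M^{-1}).
\end{equation}
In particular, $|f(x)-f(0)-\bar f(x)|=o(1)$ uniformly for $\|x\|\le R$.
\end{lemma}

The proof is in Appendix~\ref{app:conc}. We denote this event by $\mathcal C$, with $R$ large enough for the arguments below. Put
\[
e:=-\frac{P_{V_0^\perp}\zeta}{\|P_{V_0^\perp}\zeta\|},\qquad \sigma_k:=\max\{\delta,|\alpha_k|\},\qquad c_1:=\min\Big\{1,\sqrt{\tfrac{\mu}{4\nu}}\Big\}.
\]

\begin{proposition}\label{prop:coarse}
On $\mathcal C$, let $0\le k\le2T$ be such that $|\alpha_j|\le\tau$ for all $j<k$. Then the following hold, with $k\ge1$ in (ii)--(iv).
\begin{enumerate}
\item $|r_k-\rs|\le c_1\sigma_k$ and $\|x_k-\xo\|\le(k+2)\sigma_k$.
\item $\|x_k-x_{k-1}\|\le C\tau\sigma_{k-1}$.
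\item If $|\alpha_{k-1}|\ge\delta$, then $|\alpha_k|\ge(1+\tau\mu'/2)|\alpha_{k-1}|$.
\item If $|\alpha_{k-1}|\le\delta$, then $\ip{x_k-x_{k-1}}e\ge c\tau\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Initialization.} The function $t\mapsto\bar f(tv)$ converges to $\varphi(0,\cdot)$ in $C^2(J)$. By evenness in $\alpha$, its derivative at $\rs$ is $O(\ip v\xs^2)=o(\sigma_0)$. Uniform convergence on $\mathcal C$ gives $d:=|t_0-\rs|=o(1)$. By \eqref{eq:incr} and $\ip\zeta v=o(\delta)$,
\[
0\ge f(t_0v)-f(\rs v)\ge\tfrac\nu4d^2-o(\sigma_0+d)(d+M^{-1}).
\]
Thus $d=o(\sigma_0)$, and (i) holds for $k=0$.

\emph{Induction step.} Write $x'=x_{k-1}$, $x=x_k$, $\sigma=\sigma_{k-1}\le\tau$ and $s=\|x-x'\|$. By \eqref{eq:step}, $s\le C\tau$. So all points used below lie in a neighborhood of the ring on which the first three derivatives of $\bar f$ are bounded.

The vector $\pi=(\nabla h(x')-\nabla h(x))/\tau$ is a subgradient of $f(\cdot\,;x')$ at $x$. By \eqref{eq:map}, for every $y$,
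\[
\ip\pi{y-x}\le f(y)-f(x)+L\|y-x'\|^2+Ls^2 .
\]
Let $y$ range over the sphere of radius $s+M^{-1}$ about $x$, and apply \eqref{eq:incr} with $\varrho=O(T\sigma+s)$. We get
\[
\|\pi-\nabla\bar f(x')-\zeta\|\le Cs+o(\sigma).
\]
With $\hat w=w'/r'$, Taylor's formula gives
\[
\nabla\bar f(x')=-\mu\alpha'\xs+\nu(r'-\rs)\hat w+O(\sigma^2).
\]
Hence $s\le\tau\|\pi\|\le C\tau(\sigma+s)$, which proves (ii).

The Hessian of $h$ at $\rs\hat w$ equals $\psi I$ on $\hat w^\perp$ and has a fixed eigenvalue $\psi_1\ge1$ on $\hat w$. It differs by $O(\sigma)$ from the Hessian on the segment $[x',x]$. Moreover, $\ip\zeta\xs=o(\sigma)$. Since $\|\hat w-q_0\|=O(T\sigma)$, also $\ip\zeta{\hat w}=o(\sigma)$. With $\nu'=\nu/\psi_1$, it follows that
\begin{equation}\label{eq:coarse}
x-x'=\tau\mu'\alpha'\xs-\tau\nu'(r'-\rs)\hat w-\tau\zeta/\psi+O(\tau^2\sigma).
\end{equation}
Taking components along $\xs$ and $\hat w$ gives
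\[
\alpha=(1+\tau\mu')\alpha'+O(\tau^2\sigma),\qquad r-\rs=(1-\tau\nu')(r'-\rs)+O(\tau^2\sigma).
\]
For small $\tau_0$, the first identity proves (iii), and hence $\sigma_k\ge\sigma$. The second identity and (ii) then prove (i). If $\sigma=\delta$, then $\ip{\hat w}e=O(T\delta)$. So the component of \eqref{eq:coarse} along $e$ proves (iv).
\end{proof}

\subsection{Growth below the noise level}\label{sec:fine}

We need two consequences of semialgebraicity. Both are proved in Appendix~\ref{app:tame}. Let $\osc_t(y,y',b)$ be the diameter of the set
\[
\bigcup\{\partial m(z;z',b):|z-y|\le t,\ |z'-y'|\le t\}.
\]

\begin{lemma}[Mean oscillation]\label{lem:osc}
Let $\|x'-\xo\|\le\rs/2$, $\|x-x'\|\le\delta$ and $\dist(w,\R w')\ge c\tau\delta$. Then $\Es\osc_t(\ip ax,\ip a{x'},b)=\tO(t)$ for $\delta^2\le t\le\delta$.
\end{lemma}

Let $\omega=(\xi,z_0,\dots,z_T)$, where the $z_j$ are independent standard normal variables, independent of $(\xi,b)$. Call a family of functions $Q_\theta(\omega,b)$ \emph{tame} if it has two properties. First, $|Q_\theta|\le C(1+\|\omega\|)^2$. Second, the relation $Q_\theta(\omega,b)>t$ is given by an existential formula over the reals with $\tO(1)$ variables, parameters included, and $\tO(1)$ polynomials of bounded degree.

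\begin{lemma}[Uniform law]\label{lem:tame}
Let $(\omega_i,b_i)$, $i\le M$, be independent copies of $(\omega,b)$, and fix $\tO(1)$ tame families. With probability at least $1-\exp(-\log^4M)$, we have $\max_i\|\omega_i\|\le\log^3M$ and, uniformly over these families,
\begin{equation}\label{eq:ulln}
\frac1M\sum_{i=1}^MQ_\theta(\omega_i,b_i)=\Es Q_\theta(\omega,b)+\tO(M^{-1/2}).
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:fine}
The probability that $\mathcal C$ holds and $|\alpha_k|\le\delta$ for all $k\le T$ is at most $N^{-2}$.
\end{proposition}
\begin{proof}
By \eqref{eq:v}, $\alpha_0\ge c/(\sqrt N\log N)$. The event is therefore empty unless $\delta\ge c/(\sqrt N\log N)$, which we assume. Since $M^{-1/2}=\delta/\sqrt N$,
\begin{equation}\label{eq:small}
M^{-1/2}=\tO(\delta^2),\qquad M^{-1/2}=\tO(\delta)\,\alpha_0 .
\end{equation}

\emph{Step 1: Gaussian coordinates.} Condition on $A|_{V_0}$ and the labels, which determine $x_0$. Apply Theorem~\ref{thm:comparison} with $F(z;z')=\sum_im(z_i;z_i',b_i)$ and step size $\tau/M$. With $Z_k:=Ax_k$, it gives
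\begin{equation}\label{eq:kkt}
u_{ki}\in\partial m(Z_{ki};Z_{k-1,i},b_i),\qquad \nabla h(x_k)-\nabla h(x_{k-1})=-\frac\tau MA^Tu_k .
\end{equation}
Put $g_0=Aq_0$, $\xi_i=\ip{a_i}\xs$ and $\omega_i=(\xi_i,g_{0i},\dots,g_{Ti})$.

We apply Theorem~\ref{thm:comparison}(iii) conditionally and then use Jensen's inequality. The conclusions of Lemma~\ref{lem:tame} fail for these $\omega_i$ with probability at most $N^{4T^2}e^T\exp(-\frac12\log^4M)=o(N^{-2})$. The families we use are listed in Appendix~\ref{app:tame}. Also $\max|n_{jk}|\le\log M$ with probability $1-o(N^{-2})$. We work on these events, assume that $\mathcal C$ holds and that $|\alpha_k|\le\delta$ for all $k\le T$, and derive a contradiction. Since \eqref{eq:ulln} is uniform, its parameters may depend on the data.

Expand
\[
x_k=\alpha_k\xs+\sum_{j=0}^kc_{kj}q_j,\qquad u_k=\sqrt M\sum_{j=1}^kd_{kj}p_j .
\]
Let $\bar c_k=(c_{k1},\dots,c_{kT})$ and $d_k=(d_{k1},\dots,d_{kT})$, with zero entries after position $k$. Note that $\bar c_0=0$. Proposition~\ref{prop:coarse} gives
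\begin{equation}\label{eq:geom}
\begin{gathered}
\|x_k-\xo\|=O(T\delta),\qquad |r_k-\rs|\le\delta,\qquad \|x_k-x_{k-1}\|\le C\tau\delta,\\
\|\bar c_k-\bar c_l\|\ge c\tau\delta\quad(k\ne l),\qquad \dist(w_k,\R w_{k-1})\ge c\tau\delta .
\end{gathered}
\end{equation}
The second line follows from part (iv), because $e\perp V_0$ and $\ip{w_{k-1}}e=O(T\delta)$.

Define $Y_k(\omega):=\alpha_k\xi+\sum_{j=0}^kc_{kj}z_j$. Under $\Es$, the variables $(Y_k)_k$ and $(\xi,b)$ have the same joint law as $(\ip a{x_k})_k$ and $(\xi,b)$. Put
\[
Y_{ki}:=Y_k(\omega_i),\qquad o_{ki}:=Y_{ki}-Z_{ki},\qquad \hat u_{ki}:=m'(Y_{ki};Y_{k-1,i},b_i).
\]
By the definition of the $g_l$,
\begin{equation}\label{eq:ons}
o_k=\sum_{l=1}^kc_{kl}\Big(\sqrt N\,p_l+\sum_{j<l}n_{jl}p_j\Big),\qquad\text{so}\qquad |o_k|_2=\tO(\delta^2).
\end{equation}

\emph{Step 2: the multipliers are close to $\hat u_k$.} Put $\Delta=\max_k|u_k-\hat u_k|_1$. We first prove the following implication for $\delta^2\le t\le\delta/2$ and vectors $o_k'\in\R^M$:
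\begin{equation}\label{eq:impl}
|o_{ki}|\le t+|o_{ki}'|\ \text{ and }\ |o_k'|_2\le t^{3/2}\ \text{ for all }k,i\quad\Longrightarrow\quad\Delta=\tO(t).
\end{equation}
For fixed $k$, the indices with $|o_{ki}'|>t$ or $|o_{k-1,i}'|>t$ form a fraction at most $2t$. By Lemma~\ref{lem:sub}(ii) and the bound on $\|\omega_i\|$, they contribute $\tO(t)$ to $|u_k-\hat u_k|_1$. For the other indices, $|u_{ki}-\hat u_{ki}|\le\osc_{2t}(Y_{ki},Y_{k-1,i},b_i)$. The average of this bound is $\tO(t)$ by \eqref{eq:ulln}, \eqref{eq:small} and Lemma~\ref{lem:osc}. This proves \eqref{eq:impl}. With $o_k'=o_k$ it gives $\Delta=\tO(\delta^{4/3})$.

We improve this bound through the optimality condition. For $j\ge1$, the definition of $g_j$, the bound $|u_k|_2=O(1)$ and \eqref{eq:ulln} give
\[
\frac1M\ip{Aq_j}{u_k}=\ip{\mathcal G(x_k,x_{k-1})}{q_j}-\delta d_{kj}+\tO(\Delta+\delta^2).
\]
The gradient $\nabla\bar f(x_{k-1})$ lies in $\spn(\xs,w_{k-1})$ and has norm $O(\delta)$. By Lemma~\ref{lem:pop} and \eqref{eq:geom}, the part of $\mathcal G(x_k,x_{k-1})$ orthogonal to $\xs$ therefore has the form
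\[
O(\delta)\,w_{k-1}+\rho_k(w_k-w_{k-1}),\qquad|\rho_k|\le C .
\]
Also $\nabla h(x_k)=(\psi+O(\delta))x_k$ and $\|\bar c_k\|=\tO(\delta)$. Thus the components of \eqref{eq:kkt} along $q_1,\dots,q_T$ read
\begin{equation}\label{eq:rec}
\bar c_k-\bar c_{k-1}=\beta_k\delta\,d_k+\tO(\Delta+\delta^2),\qquad \beta_k:=\frac\tau{\psi+\tau\rho_k}\in[c\tau,2\tau].
\end{equation}
Sum \eqref{eq:rec} and insert the result in \eqref{eq:ons}. We obtain
\[
\Big|o_k-\delta^2\sum_{j\le k}\beta_ju_j\Big|_2=\tO(\delta\Delta+\delta^3)=\tO(\delta^{7/3}).
\]
Moreover, $|u_{ji}|\le\tO(1)+C|o_{ji}|+C|o_{j-1,i}|$. Hence $|o_{ki}|\le\tO(\delta^2)+|o_{ki}'|$ for vectors with $|o_k'|_2=\tO(\delta^{7/3})$. A second use of \eqref{eq:impl} gives
\begin{equation}\label{eq:Delta}
\Delta=\tO(\delta^{14/9}).
\end{equation}

\emph{Step 3: the kinks give linear independence.} We claim that
\begin{equation}\label{eq:indep}
\Big|\sum_{l=1}^T\lambda_lu_l\Big|_2^2\ge\frac{c\tau\delta}T\qquad\text{whenever }\max_l|\lambda_l|=1 .
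\end{equation}
A bounded semialgebraic function of one variable approaches its one-sided limits at a H\"older rate. By Assumption~\ref{a:model}(iii) and countable additivity, there are an integer $n$, a semialgebraic set $\mathcal B$ with $\Prob(b\in\mathcal B)>0$, and a semialgebraic function $y:\mathcal B\to[-n,n]$ with the following property. For $b\in\mathcal B$, the one-sided derivatives $\ell_\pm(b)$ of $\ell(\cdot,b)$ at $y(b)$ satisfy
\[
\ell_+(b)-\ell_-(b)\ge1/n,\qquad |\ell'(y(b)\pm t,b)-\ell_\pm(b)|\le t^{1/n}\quad(0<t<1/n).
\]
Let $\ell_{(l)}$ be $\ell_+(b)$ if $Y_l>y(b)$, and $\ell_-(b)$ otherwise. Consider the event
\[
\mathcal A:\qquad b\in\mathcal B,\qquad \delta^{5/4}\le|Y_l-y(b)|\le\delta\log^3M\quad(0\le l\le T),\qquad\Big|\sum_{l=1}^T\lambda_l\ell_{(l)}\Big|\ge\frac1{2n}.
\]

To bound its probability for a fresh sample, choose $k$ with $|\lambda_k|=1$. Given $\xi$, $b\in\mathcal B$ and $\bar z=(z_1,\dots,z_T)$, the variable $Y_l$ crosses $y(b)$ at
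\[
z_0=\theta_l:=\frac{y(b)-\alpha_l\xi-\ip{\bar c_l}{\bar z}}{c_{l0}} .
\]
By \eqref{eq:geom}, $c_{l0}=\rs+O(T\delta)$. Given $(\xi,b)$, the difference $\theta_l-\theta_k$ is therefore Gaussian with standard deviation at least $c\tau\delta$ for $l\ne k$. Put $s=c_2\tau\delta/T$ with $c_2$ small. By a union bound, with probability at least $\Prob(b\in\mathcal B)/2$ we have $b\in\mathcal B$, $|\xi|+\|\bar z\|\le\log M$, and $|\theta_l-\theta_k|\ge3s$ for all $l\ne k$.

In that case every $\theta_l$ equals $y(b)/\rs+O(T\delta\log M)$. As a function of $z_0$, the sum $\sum_l\lambda_l\ell_{(l)}$ is constant on each of the intervals $\theta_k\pm[s,2s]$. Its two values differ by at least $1/n$. So $\mathcal A$ holds on one of these intervals, and its probability is at least $cs$.

By \eqref{eq:ulln} and \eqref{eq:small}, a fraction at least $cs$ of the pairs $(\omega_i,b_i)$ lies in $\mathcal A$. By \eqref{eq:ons}, only a fraction $\tO(\delta^{3/2})=o(s)$ of all indices has $|o_{li}|>\delta^{5/4}/4$ for some $l$. For each remaining index in $\mathcal A$, apply Lemma~\ref{lem:sub}(i) with increment $\delta^{5/4}/2$. It gives $u_{li}=\ell_{(l)}+\tO(\delta^{1/n}+\delta^{3/4})$ for every $l$. Hence $|\sum_l\lambda_lu_{li}|\ge1/(4n)$, and \eqref{eq:indep} follows.

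By \eqref{eq:indep}, the triangular matrix $[d_1,\dots,d_T]$ has an inverse of norm $\tO(\delta^{-1/2})$. Since $14/9>3/2$, \eqref{eq:rec} and \eqref{eq:Delta} show that the matrix with columns $\bar c_k-\bar c_{k-1}$ has an inverse of norm $\tO(\delta^{-3/2})$. The same then holds for $[\bar c_1,\dots,\bar c_T]$. Because $c_{00}=r_0$, the triangular matrices $\mathbf C_k:=(c_{lj})_{0\le l,j\le k}$ satisfy
\begin{equation}\label{eq:inverse}
\|\mathbf C_k^{-1}\|=\tO(\delta^{-3/2}),\qquad k\le T .
\end{equation}
By Theorem~\ref{thm:comparison}(ii), the nonzero diagonal entries $c_{kk}$ and $d_{kk}$ are positive.

\emph{Step 4: each multiplier is an odd function of its own row.} By \eqref{eq:ons} and Step 3,
\[
o_k=\sum_{j=1}^k\Gamma_{kj}u_j,\qquad |\Gamma_{kj}|=\tO(\delta^{3/2}),\qquad \Gamma_{kk}=\delta\,c_{kk}/d_{kk}>0 .
\]
Each sample therefore satisfies $Z_{0i}=Y_{0i}$ and
\begin{equation}\label{eq:row}
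Z_{ki}+\Gamma_{kk}u_{ki}=Y_{ki}-\sum_{j<k}\Gamma_{kj}u_{ji},\qquad u_{ki}\in\partial m(Z_{ki};Z_{k-1,i},b_i).
\end{equation}
This is a sequence of scalar proximal steps for convex functions, so it has exactly one solution for every input. Thus $u_{ki}=\Psi_k(Y_{0i},\dots,Y_{ki},b_i)$ for a function $\Psi_k$ determined by $\Gamma$. Since $m$ is even, $\Psi_k$ is odd in $(Y_0,\dots,Y_k)$.

Put $\Theta=\Psi_k(Y_0,\dots,Y_k,b)-m'(Y_k;Y_{k-1},b)$. By \eqref{eq:ulln} and \eqref{eq:Delta}, $\Es|\Theta|=\tO(\delta^{14/9})$. Truncating at $\|\omega\|\le\log^3M$ gives the same bound for $\Es[|\Theta|(1+\|\omega\|)^3]$. Now
\[
(Y_0,\dots,Y_k)^T=\mathbf C_k\big((z_0,\dots,z_k)^T+\xi\vartheta\big),\qquad \vartheta:=\mathbf C_k^{-1}(\alpha_0,\dots,\alpha_k)^T .
\]
Let $\bar\alpha_k=\max_{j\le k}|\alpha_j|$. Lemma~\ref{lem:odd} and \eqref{eq:inverse} give $|\Es[\xi\Theta]|=\tO(\delta^{1/18})\,\bar\alpha_k$. We apply \eqref{eq:ulln} to $\xi\Psi_k$ and use \eqref{eq:small}. The result is
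\begin{equation}\label{eq:signal}
\frac1M\sum_{i=1}^M\xi_iu_{ki}=\ip{\mathcal G(x_k,x_{k-1})}\xs+\tO(\delta^{1/18})\,\bar\alpha_k .
\end{equation}

\emph{Step 5: growth.} Since $\partial_\alpha\varphi$ is odd in $\alpha$, we have $\ip{\nabla\bar f(x_{k-1})}\xs=-(\mu+O(\delta))\alpha_{k-1}$. By \eqref{eq:geom}, the ratio $s/\eta$ in Lemma~\ref{lem:pop} is bounded independently of $\tau$. The component of \eqref{eq:kkt} along $\xs$, together with \eqref{eq:signal} and Lemma~\ref{lem:pop}, gives
\[
|\psi(\alpha_k-\alpha_{k-1})-\tau\mu\alpha_{k-1}|\le C\tau|\alpha_k-\alpha_{k-1}|+o(1)\,\bar\alpha_k .
\]
Suppose that $0<\alpha_0\le\dots\le\alpha_{k-1}$. Then $\bar\alpha_k\le\alpha_{k-1}+|\alpha_k-\alpha_{k-1}|$. For small $\tau_0$ and large $N$,
\[
\psi(\alpha_k-\alpha_{k-1})+\tfrac\psi2|\alpha_k-\alpha_{k-1}|\ge\tfrac12\tau\mu\alpha_{k-1}.
\]
Hence $\alpha_k\ge(1+\tau\mu'/3)\alpha_{k-1}$. By induction, $\alpha_T\ge N\alpha_0>\delta$. This is the contradiction.
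\end{proof}

\subsection{Escape and global minimization}\label{sec:main}

\begin{theorem}[Escape from the ring]\label{thm:escape}
Let Assumptions~\ref{a:data}--\ref{a:ring} hold. There are constants $\tau_0,\kappa,C>0$, independent of $N$ and $M$, with the following property. Let $0<\tau\le\tau_0$, let $N$ be sufficiently large, let $M\ge N\log^\kappa N$, and let $v$ satisfy \eqref{eq:v}. Then, with probability at least $1-1/N$, Algorithm~\ref{alg} reaches an index $k_0\le C\tau^{-1}\log N$ with
\[
|\ip{x_{k_0}}\xs|>\tau,\qquad \bar f(x_{k_0})\le\varphi_\star-\tfrac14\mu\tau^2 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:conc} and Proposition~\ref{prop:fine}, with probability at least $1-2N^{-2}$ the event $\mathcal C$ holds and $|\alpha_k|>\delta$ for some $k\le T$. At the first such index, $|\alpha_k|\ge\alpha_0\ge1/N$. By Proposition~\ref{prop:coarse}(iii), there is then a first index $k_0\le2T$ with $|\alpha_{k_0}|>\tau$.

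Parts (i) and (ii) of that proposition give $|r_{k_0}-\rs|\le c_1|\alpha_{k_0}|$ and $|\alpha_{k_0}|\le2\tau$. The mixed second derivative of $\varphi$ vanishes at $(0,\rs)$. By Taylor's formula and the choice of $c_1$,
\[
\bar f(x_{k_0})\le\varphi_\star-\Big(\frac\mu2-\frac\mu8-C\tau\Big)\alpha_{k_0}^2\le\varphi_\star-\frac14\mu\tau^2.\qedhere
\]
\end{proof}

Below the ring, MAP alone suffices to follow the population landscape. The function $\varphi$ is weakly convex, so the usual notions of critical point agree.

\begin{assumption}[Benign population risk below the ring]\label{a:benign}
The function $\varphi$ is coercive, and every critical point with value less than $\varphi_\star$ is a global minimizer.
\end{assumption}

\begin{theorem}[Global minimization]\label{thm:global}
In the setting of Theorem~\ref{thm:escape}, let Assumption~\ref{a:benign} hold and fix $\varepsilon>0$. For $N$ sufficiently large, with probability at least $1-1/N$,
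\[
\bar f(x_k)\le\min\bar f+\varepsilon\qquad\text{for all }k\ge C\tau^{-1}\log N .
\]
\end{theorem}
\begin{proof}
Choose $R_0\ge\max J$ such that $\bar f(x)>\varphi_\star+1$ for $\|x\|>R_0$. Choose $R\ge R_0+1$ so large that, by \eqref{eq:step}, a step from the ball of radius $R_0$ stays in the ball of radius $R$. We work on the event used in Theorem~\ref{thm:escape}. Since $f(x_k)$ is nonincreasing and $\bar f(x_0)=\varphi_\star+o(1)$, Lemma~\ref{lem:conc} and induction give
\begin{equation}\label{eq:mono}
\|x_k\|\le R_0,\qquad\bar f(x_k)\le\bar f(x_j)+o(1)\qquad\text{for all }j\le k .
\end{equation}

Let $\Lambda$ satisfy $L\|y-x\|^2+\tau^{-1}D_h(y,x)\le\Lambda\|y-x\|^2$ on the ball of radius $R$. The planar set
\[
\mathcal K=\{\min\varphi+\varepsilon/2\le\varphi\le\varphi_\star-\mu\tau^2/8\}
\]
is compact and contains no critical point. The continuous function
\[
p\mapsto\varphi(p)-\min_{\|p'-p\|\le1}\{\varphi(p')+\Lambda\|p'-p\|^2\}
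\]
vanishes only at critical points, so it is at least some $c_\varepsilon>0$ on $\mathcal K$. By \eqref{eq:descent} and Lemma~\ref{lem:conc}, a step from a point with $(\alpha,r)\in\mathcal K$ lowers $f$ by at least $c_\varepsilon/2$. The number of such steps is therefore bounded independently of $N$. By \eqref{eq:mono}, an iterate after $k_0$ that is outside $\mathcal K$ has $\bar f<\min\bar f+\varepsilon/2$. Another use of \eqref{eq:mono} gives the bound for all later iterates.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Admissible model functions}

Let $\ell(z,b)=g(\Phi(z),b)$. Suppose that $g$ is continuous and semialgebraic, and that it is convex and Lipschitz in its first argument, uniformly in $b$. Suppose that $\Phi$ is even and semialgebraic with a Lipschitz derivative. Then
\[
m(z;z',b)=g\big(\Phi(z')+\Phi'(z')(z-z'),b\big)
\]
satisfies Assumption~\ref{a:model}(i)--(ii). This is the Prox-Linear BPG model of \cite{MFO}. It includes \eqref{eq:running} and the quantile versions of that loss.

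If $\ell$ has a model with constant $L$, then $m(z;z',b)=\ell(z,b)+\frac L2(z-z')^2$ is another one. It gives a proximal point method whose metric depends on the data. Finite maxima and convex combinations of admissible models of the same loss are again admissible.

\subsection{Robust phase retrieval}\label{sec:rpr}

\begin{theorem}[Exact recovery]\label{thm:rpr}
Let $\ell(z,b)=|z^2-b|$ and fix $0\le\epsilon<1/2$. In Assumption~\ref{a:data}, let $b=\xi^2$ with probability $1-\epsilon$, and otherwise let $b$ be drawn from an arbitrary fixed law on $\R$. Both this choice and the outlier value are independent of $a$. Let $m$ and $h$ satisfy Assumption~\ref{a:model}.

Then Assumptions~\ref{a:ring} and~\ref{a:benign} hold. Moreover, there are $\tau_0,\kappa>0$ with the following property. If $0<\tau\le\tau_0$, $N$ is sufficiently large, $M\ge N\log^\kappa N$ and $v$ satisfies \eqref{eq:v}, then with probability at least $1-1/N$,
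\[
\dist(x_k,\{\pm\xs\})\le2^{-2^{k-k_1}}\qquad\text{for all }k\ge k_1,\qquad k_1=O(\tau^{-1}\log N).
\]
The initial line search may be taken over all $t\ge0$. For a uniformly random $v$, independent of the data, the conclusion holds with probability at least $1-2/\log N$.
\end{theorem}
\begin{proof}
\emph{Population landscape.} The function $s\mapsto\varphi(0,\sqrt s)$ is convex, with derivative $\Es[z^2\sign(sz^2-b)]$. This derivative has a limit at most $2\epsilon-1<0$ at zero and tends to $1$ at infinity. The uncorrupted labels make the second derivative positive. So $\varphi(0,\cdot)$ has a unique minimizer $\rs$ on $[0,\infty)$, with $\rs>0$ and $\nu>0$.

The contribution of the outliers to $\bar f(x)$ depends only on $t=\|x\|$. For the other labels, diagonalize $xx^T-\xs(\xs)^T$ in a plane containing $x$ and $\xs$, as in \cite{DDP}. Its eigenvalues have sum $t^2-1$ and difference $\Lambda=\sqrt{(t^2+1)^2-4\alpha^2}$. Polar coordinates give
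\[
\Es|\ip ax^2-\xi^2|=\frac1{2\pi}\int_0^{2\pi}|t^2-1+\Lambda\cos\theta|\,d\theta .
\]
The derivative in $\Lambda$ is $\frac2\pi\sqrt{1-(t^2-1)^2/\Lambda^2}$, which is positive when $r>0$. Along a circle $\|x\|=t$, the risk therefore has a negative derivative with respect to $\alpha^2$ wherever $r>0$. This proves $\mu>0$. It also shows that every critical point has $\alpha=0$ or $r=0$.

Points with $\alpha=0$ have value at least $\varphi_\star$. On the axis $r=0$, the slope of $\varphi$ with respect to $\alpha^2$ is at most $2\epsilon-1$ for $\alpha^2<1$ and at least $1-2\epsilon$ for $\alpha^2>1$. So $(\pm1,0)$ are the only possible critical points below $\varphi_\star$. Finally, $\bar f(x)\ge(1-2\epsilon)\|x\|^2-2$. Thus Assumptions~\ref{a:ring} and~\ref{a:benign} hold, and the minimizers are $\pm\xs$.

The function $t^2\mapsto f(tv)$ is convex. On $\mathcal C$ the point $t_0$ is interior to $J$, so it is also the smallest minimizer over $t\ge0$.

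\emph{Sharpness.} For $d\in\R^N$ let $X_i(d)=2|\xi_i\ip{a_i}d|$ if $b_i$ is uncorrupted. Otherwise let $X_i(d)=2\sign(\xi_i^2-b_i)\,\xi_i\ip{a_i}d$. By convexity of the absolute value and $\|A\|^2\le2M$,
\[
f(\xs+d)-f(\xs)\ge\frac1M\sum_iX_i(d)-2\|d\|^2 .
\]
We have $\Es|\xi\ip ad|\ge\max\{|\ip d\xs|,\frac2\pi\|d\|\}$. Hence
\[
\E X_i(d)\ge2(1-\epsilon)\Es|\xi\ip ad|-2\epsilon|\ip d\xs|\ge\tfrac4\pi(1-2\epsilon)\|d\| .
\]
The average of the $X_i$ is positively homogeneous, and it is $4$-Lipschitz when $\|A\|^2\le2M$. Apply Bernstein's inequality on a net of the unit sphere with small constant mesh. With probability at least $1-e^{-cM}$, the average is at least $(1-2\epsilon)\|d\|$ for all $d$. Since $f$ is even,
\begin{equation}\label{eq:sharp}
f(x)-f(\xs)\ge\tfrac12(1-2\epsilon)\dist(x,\{\pm\xs\})\quad\text{if }\dist(x,\{\pm\xs\})\le\tfrac14(1-2\epsilon).
\end{equation}

\emph{Quadratic convergence.} Put $\varrho_k=\dist(x_k,\{\pm\xs\})$. On the event used in Theorem~\ref{thm:global}, $\varrho_k$ is smaller than any prescribed constant for all $k\ge k_1$ and large $N$. Use \eqref{eq:descent} with $y$ the nearer of $\pm\xs$ to $x_{k-1}$, and combine it with \eqref{eq:sharp}. This gives $\varrho_k\le C_\tau\varrho_{k-1}^2$ for $k>k_1$, with $C_\tau\ge1$ independent of $N$. Prescribing $\varrho_{k_1}\le1/(2C_\tau)$ proves the rate. The total failure probability is at most $2N^{-2}+e^{-cM}\le1/N$. The last assertion follows from the remark after \eqref{eq:v}.
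\end{proof}

\section{Conclusion}

For even nonsmooth losses on Gaussian single-index data, Model BPG escapes a ring of strict population saddles with nearly linearly many samples. This holds for each convex, even, semialgebraic MAP model, given a radial kernel, a small constant step size and a line search along a random direction. No assumption is made on the critical points of the empirical risk. For robust phase retrieval with independent outliers, the result gives exact recovery without spectral initialization. It remains open whether the logarithmic oversampling and the initial line search can be removed, and whether every step size allowed by MAP works.

\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Since $M/N\to\infty$, the bound $\|A\|^2\le2M$ fails with probability at most $e^{-cM}$. We have $\E\zeta=\nabla\bar f(\xo)=0$. The two coordinates of $\zeta$ in $V_0$ are averages of subexponential variables. So they are $O(\sqrt{\log N/M})=o(\delta)$ with probability at least $1-N^{-3}$.

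Given $A|_{V_0}$ and the labels, $P_{V_0^\perp}\zeta$ is an isotropic centered Gaussian vector in dimension $N-2$. Each coordinate has variance $M^{-2}\sum_i\ell'(\ip{a_i}\xo,b_i)^2$. By Assumption~\ref{a:model}(iii), $\Es\,\ell'(\rs z,b)^2>0$. Hence $c\delta\le\|P_{V_0^\perp}\zeta\|\le C\delta$ with probability at least $1-e^{-cN}$.

For \eqref{eq:incr}, constants may depend on $R$. Fix $x,y$, put $s=\|x-y\|$ and $\varrho=\max\{\delta,\|x-\xo\|,\|y-\xo\|\}$, and let
\[
X=\ell(\ip ax,b)-\ell(\ip ay,b)-\ell'(\ip a\xo,b)\ip a{x-y}.
\]
By the growth bound, $\Es|X|^p\le p!\,(Cs)^p$ for all integers $p\ge1$.

Suppose that $\varrho\le1$. For $x'$ on the segment $[x,y]$, put $D=|\ell'(\ip a{x'},b)-\ell'(\ip a\xo,b)|$. Outside an event of probability at most $\varrho$, we have $|\ip a{x'-\xo}|\le\sqrt\varrho$ and hence $D\le\var_{\sqrt\varrho}(\ip a\xo,b)$. By Lemma~\ref{lem:sub}(iv) and the Cauchy--Schwarz inequality, $\Es D\le C\varrho^{1/2}$. Integrating along the segment and using Cauchy--Schwarz again gives $\Es|X|\le C\varrho^{1/4}s$. This bound is trivial for $\varrho>1$. Therefore
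\[
\Es|X|^p\le(\Es|X|)^{1/2}(\Es|X|^{2p-1})^{1/2}\le\varrho^{1/8}p!\,(Cs)^p\qquad(p\ge2).
\]
By Bernstein's inequality \cite{BLM}, with probability at least $1-2e^{-t}$ the empirical mean of $X$ is within $Cs(\varrho^{1/16}\sqrt{t/M}+t/M)$ of its expectation.

Take $t=CN\log M$ and a union bound over pairs in an $M^{-2}$-net of the ball of radius $R$. Since $\varrho\ge\delta$, we have $\varrho^{1/16}\delta+\delta^2\le2\delta^{1/16}\varrho$. This proves \eqref{eq:incr} on the net. The functions $f$, $\bar f$ and $\ip\zeta\cdot$ are $O(1)$-Lipschitz on the ball, so the bound extends to all pairs. The last assertion is the case $y=0$. \qed

\section{Semialgebraic estimates}\label{app:tame}

\paragraph{Proof of Lemma~\ref{lem:osc}.} Put $Y=\ip ax$, $Y'=\ip a{x'}$ and $\lambda=\delta\log M$. Given $(\xi,b)$, the pair $(Y,Y')$ has a density bounded by $C/(\tau\delta)$. By Lemma~\ref{lem:sub}(ii), the complement of the event $\{|Y'|\le\log M,\ |Y-Y'|\le\lambda\}$ contributes $O(1/M)$ to the expectation.

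Cover this strip by squares $Q_j$ with center $(j\lambda,j\lambda)$ and half-side $2\lambda$, where $|j\lambda|\le1+\log M$. By Lemma~\ref{lem:sub}(iii), the subgradients of $m$ on the concentric square of half-side $3\lambda$ lie in an interval $I_j$ of length $4\var_{9\lambda}(j\lambda,b)$. These lengths telescope, so $\sum_j|I_j|=O(\log M)$.

For $u\in\R$ let $S_u$ be the set of $(z,z')$ at which the right derivative of $m(\cdot\,;z',b)$ exceeds $u$. Suppose that $u$ lies strictly between two subgradients attained on the square of half-side $t$ about $(y,y')$. That square meets both $S_u$ and the closure of its complement, so it meets the boundary of $S_u$.

This boundary lies in the zero set of a nonzero polynomial whose degree is bounded independently of $u$ and $b$. The points of $Q_j$ within distance $2t$ of such a set have area $O(t\lambda)$ \cite{Wongkew}. Integrating over $u\in I_j$ gives $\int_{Q_j}\osc_t\le Ct\lambda|I_j|$. We sum over $j$ and multiply by the density bound. The result is $O(\tau^{-1}t\log^2M)$. \qed

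\paragraph{Proof of Lemma~\ref{lem:tame}.} By quantifier elimination for one block of quantifiers \cite{Renegar}, the relation $Q_\theta>t$ has a quantifier-free description with $\exp(\tO(1))$ polynomials of degree $\exp(\tO(1))$. A family of sets with $p$ real parameters, defined by $s$ polynomial conditions of degree at most $d$, has VC dimension at most $2p\log_2(8eds)$ \cite{GJ}. So the subgraphs of each family have VC dimension $\tO(1)$.

Truncate all functions to $\|\omega\|\le\log^3M$. This changes no sample, except with probability at most $\exp(-\log^5M)$, and it changes the expectations by $O(1/M)$. The truncated functions are bounded by some $B=\tO(1)$. For a class bounded by $B$ with subgraph dimension $D$, the expected uniform deviation is $O(B\sqrt{D/M})$ \cite[Sections 2.6 and 2.14]{VW}. By the bounded differences inequality \cite{BLM}, the deviation exceeds its mean by $B\log^3M/\sqrt M$ with probability at most $\exp(-\frac12\log^6M)$. A union bound over the families completes the proof. \qed

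\paragraph{The families used in Proposition~\ref{prop:fine}.} They are
\[
\osc_t(Y_k,Y_{k-1},b),\quad z_j\,m'(Y_k;Y_{k-1},b),\quad \mathbf 1_{\mathcal A},\quad \xi\Psi_k,\quad|\Psi_k-m'(Y_k;Y_{k-1},b)| .
\]
Their parameters are the coefficients $\alpha_k,c_{kj}$ of points of norm at most $2\rs$, the number $t\le1$, the weights $\lambda_l$, and the matrix $\Gamma$. We restrict $\Gamma$ by $\Gamma_{kk}>0$ and $\sum_j|\Gamma_{kj}|\le c$ for a small constant $c$. There are $O(T^2)$ parameters.

Under this restriction, \eqref{eq:row} and Lemma~\ref{lem:sub}(ii) give $|\Psi_k|\le C(1+\max_l|Y_l|)$. So all five families satisfy the growth bound. The graphs of $\partial m$, $m'$, $\osc$, $y$ and $\ell_\pm$ are fixed semialgebraic sets. Each function above is specified by $O(T)$ auxiliary variables, subject to $O(T)$ membership conditions in these graphs and polynomial conditions of bounded degree. Hence the families are tame.

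\end{document}
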